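# The Communication Cost of Federated Quadratic Optimization under Every Hereditary Model of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication bounds in federated learning are usually proved one heterogeneity assumption at a time. We treat a whole family of assumptions at once, for strongly convex quadratic objectives with exact gradients and full participation. Call an assumption on the client Hessians *hereditary* if it survives direct sums and restriction to subspaces. For every such assumption, every number of clients and every finite number of local steps, we determine the minimax number of rounds of gradient-span algorithms up to a factor of two, plus one round. It is set by the best condition number that one round of local preconditioning can guarantee.

If the assumption treats clients symmetrically and allows identical clients, then one algorithm, which is not told the assumption, is optimal up to an absolute constant factor in rounds. With unlimited local steps it is a parameter-free two-stage method, and the error floor of its first stage determines the optimal rate.

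The lower bounds extend to all randomized algorithms if the oracle may make arbitrarily small errors. At high accuracy, the upper bounds extend to objectives with Lipschitz Hessians.

## 1 Introduction

In federated learning, $N$ clients and a server jointly solve

$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^N F_i(x)\Big],\tag{1}$$

where only client $i$ can access $F_i$. Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu>1$. Clients take up to $K$ local steps per communication round, and the aim is to keep the number of rounds $R$ small.

Two baselines frame the problem. Accelerated minibatch gradient descent makes no use of local steps and needs about $\sqrt\kappa\log(1/\epsilon)$ rounds. Local methods such as FedAvg are very fast on identical clients, but otherwise stall at an error floor.

Our starting point is *Reducing the Communication Cost of Federated Learning through Multistage Optimization* (Anonymous; later Hou et al., 2022), which we call the source paper. It seeks one algorithm that is optimal at every level of heterogeneity, and runs the two baselines in sequence. Without noise, and ignoring constants in the exponent, its error is

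$$\tilde O\Big(\min\Big\{\Delta,\frac{\kappa\zeta^2}{\mu R^2}\Big\}e^{-R/\sqrt\kappa}\Big).\tag{2}$$

Here $\Delta$ bounds the initial error, and $\zeta$ bounds the gradient dissimilarity uniformly in $x$.

In (2), heterogeneity affects only the prefactor. Moreover, $\zeta$ is infinite for quadratics whose Hessians differ (Patel et al., 2024). Other assumptions do improve the exponent, but each has needed its own algorithm and hard instance. This leaves two questions.

1. Given a heterogeneity assumption and a number of local steps, how many rounds are necessary?
2. Can one algorithm be optimal across assumptions, as well as across levels of one assumption?

**This Work.** For quadratic objectives, we answer the first question for every hereditary assumption and the second for every symmetric one (Definition 1).

The proof rests on a dichotomy. Either one round of local work gives a good preconditioner on every allowed instance, or two allowed instances look the same to each client and have very different global curvature. In the second case, we join copies of the two instances into a chain that takes one round per link to traverse. The chain still satisfies the assumption.

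**Contributions.**

- With unlimited local steps, a parameter-free two-stage algorithm achieves in $2R+3$ rounds whatever a span algorithm tailored to a symmetric assumption can guarantee in $R$ rounds (Thm. 1).
- For every hereditary assumption and finite $K$, one number $\Gamma_K$ determines the minimax round count up to a factor of two, plus one round (Thm. 2).
- One local solver, depending only on $K,\mu,\beta$, is optimal up to an absolute constant factor for all symmetric assumptions (Thm. 3).
- A multistage version handles objectives with Lipschitz Hessians, at an additive cost independent of the accuracy (Thm. 4).

In §4 we derive tight rates for relative similarity and for label skew.

## 2 Model and Related Work

Except in §3.3, we take
$$F_i(x)=\tfrac12x^\top A_ix-b_i^\top x+c_i,\qquad \mu I\preceq A_i\preceq\beta I .$$
Write $\operatorname{avg}=\frac1N\sum_i$, $\mathbf A=(A_1,\dots,A_N)$, $A=\operatorname{avg}A_i$ and $b=\operatorname{avg}b_i$. The minimizers of $F$ and $F_i$ are $x^*$ and $x_i^*$, with values $F^*$ and $F_i^*$. The *error* of $x$ is $F(x)-F^*$.

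We always assume $F(0)-F^*\le\Delta$. In §3.1 we also assume $F^*-\operatorname{avg}F_i^*\le\Delta_*$, a measure used by Li et al. (2020). With $\zeta_*^2=\operatorname{avg}\|\nabla F_i(x^*)\|^2$, one may take $\Delta_*=\zeta_*^2/(2\mu)$.

**Definition 1.** A *hereditary model*, or simply a *model*, is a nonempty set $\mathcal C$ of Hessian tuples of arbitrary finite dimensions that is closed under:

- direct sums, $(\mathbf A,\mathbf A')\mapsto(A_i\oplus A_i')_i$;
- restrictions, $\mathbf A\mapsto(U^\top A_iU)_i$, where $U$ has orthonormal columns.

It is *symmetric* if it is also closed under permuting the clients and contains $(B,\dots,B)$ whenever $\mu I\preceq B\preceq\beta I$.

Thus the assumption must survive solving two unrelated problems side by side, rotating the parameters, and freezing some of them. Examples include:

- $\|A_i-A\|\le\delta$ for all $i$, or $\operatorname{avg}(A_i-A)^2\preceq\delta^2I$;
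- $pA\preceq A_i\preceq LA$ for all $i$;
- such bounds imposed only within clusters, or only on one client;
- any nonempty intersection of models.

Requiring the Hessians to commute is not hereditary.

In a *span algorithm*, each client queries its gradient at most $K$ times per round, where $K\ge1$. Each query lies in the span of all gradients from earlier rounds and that client's gradients from the current round. The output lies in the span of all gradients. We write $K=\infty$ when any finite number of queries is allowed. Worst-case errors are suprema over instances of all dimensions with $\mathbf A\in\mathcal C$.

Our rates use $\theta(\gamma)=\operatorname{artanh}(\gamma^{-1/2})$ for $\gamma>1$. It satisfies $\theta(\gamma)\ge\gamma^{-1/2}$, and $\theta(\gamma)\le1.25\,\gamma^{-1/2}$ when $\gamma\ge2$.

### 2.1 Related Work

Table 1: Minimax rounds on quadratics, omitting constants and a factor $\log(\Delta/\epsilon)$. Our rows assume $\Gamma_K\ge2$ and $\epsilon\le\Delta/2$. The last three also need the conditions of Cor. 1.

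| Assumption | Rounds | Reference |
|---|---|---|
| None | $\sqrt\kappa$ | Arjevani & Shamir (2015) |
| $\delta$-similar Hessians, $\delta\ge\mu$, large $K$ | $\sqrt{\delta/\mu}$ | Arjevani & Shamir (2015); Kovalev et al. (2022) |
| **Any model, any finite $K$** | $\sqrt{\Gamma_K}$ | Thm. 2 |
| $\delta$-similar Hessians | $1+\sqrt{\delta/\mu}+\sqrt\kappa/K$ | Cor. 1 |
| $A_i\succeq pA$ | $\min\{\sqrt\kappa,\ (1+\sqrt\kappa/K)/\sqrt p\}$ | Cor. 1 |
| Label skew with exponent $\alpha$ | $\sqrt\kappa/\min\{K,\sqrt\kappa\}^{\alpha}$ | Cor. 1 |

**Upper bounds.** Hessian similarity is the best understood assumption, with accelerated methods due to Zhang & Xiao (2015), Kovalev et al. (2022) and Jiang et al. (2024). Under it, Patel et al. (2026) give nearly tight rates for Local SGD, and Tovmasyan et al. (2026) give sharp rates for SCAFFOLD. Hendrikx et al. (2020) use relative similarity. These works allow more general objectives than ours, and several allow noise, but each fixes the form of the heterogeneity.

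**Lower bounds.** Arjevani & Shamir (2015) split a tridiagonal quadratic between clients. Woodworth et al. (2020) and Patel et al. (2024) treat heterogeneity at the optimum. Recent bounds cover interpolation (Novoselov et al., 2026) and capped participation (R. Wang, 2026). We know of no earlier construction that produces a matching hard instance inside an arbitrary hereditary class.

**Borrowed tools.** The preconditioner $\operatorname{avg}A_i^{-1}$ is that of DANE (Shamir et al., 2014), GIANT (S. Wang et al., 2018) and Neumann–Neumann domain decomposition (Toselli & Widlund, 2005). Accelerating it with a Krylov method is standard. What is new is its optimality for every symmetric model. We also use the following ideas.

- Hereditary models are matrix convex sets (Effros & Winkler, 1997).
- Charles & Konečný (2020) view local steps as matrix polynomials.
- Duality between moment matching and polynomial approximation appears in Lepski et al. (1999).
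- Exact Chebyshev lower bounds for one machine are due to Nemirovski (1992).
- App. E follows the damped Newton scheme of Zhang & Xiao (2015), and App. F uses random rotations as in Woodworth & Srebro (2016).

Our conclusion is similar in spirit to the universality of mirror descent (Srebro et al., 2011).

## 3 Preconditioned Multistage Minimization

Once client $i$ knows $b_i=-\nabla F_i(0)$, one query gives it a product $A_iy=\nabla F_i(y)+b_i$. So in one round the server can apply either $A$ or
$$P=\operatorname{avg}\phi_i(A_i),\qquad\deg\phi_i\le K .$$
For example, gradient descent from $0$ on $\frac12y^\top A_iy-g^\top y$, with stepsizes $\eta_0,\dots,\eta_K$, returns $\phi(A_i)g$ with $1-a\phi(a)=\prod_k(1-\eta_ka)$. This is the local update of stateless SCAFFOLD. When $K=\infty$ we use exact local solves, $\phi_i(a)=1/a$.

> **Algorithm 1.** Input: $\phi_1,\dots,\phi_N$ and an integer $n\ge0$. Let $T=PA$.
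>
> 1. *(One round.)* Collect $b$. If $K=\infty$, also collect $\bar x=\operatorname{avg}x_i^*$. Otherwise set $\bar x=0$.
> 2. *($2n+1$ rounds.)* Compute $T^jPb$ and $T^j\bar x$ for $0\le j\le n$. Let $\mathcal S_n$ be their span.
> 3. *(One round.)* Apply $A$ to the last two vectors, and return the minimizer of $F$ on $\mathcal S_n$.

This span algorithm takes $2n+3$ rounds. Each client sends at most two vectors per round, and the server needs only their averages.

### 3.1 Two stage algorithms

Let $K=\infty$. Step 1 is then FedAvg with local training run to completion. Define
$$\Gamma(\mathbf A)=\lambda_{\max}\big(A^{1/2}(\operatorname{avg}A_i^{-1})A^{1/2}\big),\qquad\Gamma=\sup_{\mathbf A\in\mathcal C}\Gamma(\mathbf A).$$
This compares the arithmetic and harmonic means of the Hessians. It also measures the error floor of Step 1: the largest possible error of $\bar x$, given $\mathbf A$ and $\Delta_*$, is exactly $(\Gamma(\mathbf A)-1)\Delta_*$ (App. B).

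**Intuition.** The source paper's toy example has two clients with curvatures $1$ and $2$. Build two problems from it. In the first, the clients hold $\operatorname{diag}(1,2)$ and $\operatorname{diag}(2,1)$. In the second, both hold $\operatorname{diag}(1,2)$.

Starting from $u=(1,1)/\sqrt2$, each client sees the same thing in both problems, up to an orthogonal change of coordinates. Yet $u^\top A^{-1}u$ is $2/3$ in the first and $3/4$ in the second. The ratio $9/8$ is the toy example's $\Gamma(\mathbf A)$. Only communication can resolve this ambiguity, and our lower bound makes the algorithm face it again in every round.

Put
$$\Psi_\gamma(L)=\Big(\frac{\cosh^2(L\theta(\gamma))}{\Delta}+\frac{\sinh^2(L\theta(\gamma))}{\Delta_*}\Big)^{-1}.$$

**Theorem 1.** *Let $\mathcal C$ be a symmetric model with $\Gamma>1$. Let $K=\infty$, $R\ge1$ and $\Delta,\Delta_*>0$. On quadratic instances:*

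*(a) every $R$-round span algorithm has worst-case error at least $\Psi_\Gamma(2R)$;*

*(b) Algorithm 1 has error at most $\Psi_\Gamma(2R+1)\le\Psi_\Gamma(2R)$ after $2R+3$ rounds. It uses no knowledge of $\mathcal C,\mu,\beta,\Delta$ or $\Delta_*$.*

(Proof in App. B.) Since $\sinh x\ge\frac x2e^{x/2}$, taking $\Delta_*=\zeta_*^2/(2\mu)$ gives
$$\Psi_\Gamma(L)\le4\min\Big\{\Delta,\frac{\Gamma\zeta_*^2}{\mu L^2}\Big\}e^{-L/\sqrt\Gamma}.$$
So on quadratics, (2) holds with $\zeta_*$ in place of $\zeta$ and with $\Gamma$ in place of $\kappa$, including in the exponent.

### 3.2 A bounded number of local steps

For finite $K$, let $\Gamma_K$ be the least $\gamma$ for which some polynomials $\phi_1,\dots,\phi_N$ of degree at most $K$ satisfy
$$A^{-1}\preceq\operatorname{avg}\phi_i(A_i)\preceq\gamma A^{-1}\qquad\text{for all }\mathbf A\in\mathcal C.\tag{3}$$
Lemma 1 shows that the minimum exists. Our main result needs no symmetry.

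**Theorem 2.** *Let $\mathcal C$ be any model, $K<\infty$ and $R\ge1$, and suppose $\Gamma_K>1$. On quadratic instances, every $R$-round span algorithm has worst-case error at least*
$$\frac{\Delta}{\cosh^2(2R\,\theta(\Gamma_K))}.\tag{4}$$
*Algorithm 1, with optimal polynomials in (3), has error at most (4) after $2R+1$ rounds.*

(Proof in App. C.) For $\Gamma_K\ge2$ and $\epsilon\le\Delta/2$, the minimax number of rounds is therefore $\Theta(\sqrt{\Gamma_K}\log(\Delta/\epsilon))$, with absolute constants. The lower bound covers all schedules of scalar stepsizes, momenta and control variates.

The choice $\phi_i(a)=(\beta+\mu-a)/(\beta\mu)$ shows that $\Gamma_K\le(\kappa+1)^2/(4\kappa)$. Hence $e^{-\theta(\Gamma_K)}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so the rate per round is never worse than that of centralized Chebyshev acceleration.

The optimal polynomials depend on the model. For symmetric models, one choice serves them all. For $f\ge0$ on $[\mu,\beta]$, let $\|f\|$ be the least $c$ such that $\operatorname{avg}f(A_i)\preceq cA^{-1}$ throughout $\mathcal C$. Then $\Gamma=\|1/a\|$. Set
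$$\Lambda_K=\mu^{-1}\big\|\mathbf 1[a\le\mu+\beta/K^2]\big\| .$$
This accounts for directions too flat for a client to resolve in $K$ steps.

**Theorem 3.** *For each finite $K$ there is a polynomial $\phi$ of degree at most $K$, depending only on $K,\mu,\beta$, with the following property. For every symmetric model and every $R\ge1$, Algorithm 1 with $\phi_i=\phi$ has error at most (4) on quadratic instances after $30R+1$ rounds. Moreover,*
$$\max\{\Gamma,\Lambda_K/16\}\le\Gamma_K\le\Gamma+8\Lambda_K.\tag{5}$$

(Proof in App. D.) The span restriction can be dropped if the oracle has any nonzero tolerance.

**Proposition 1.** *Fix $\tau>0$, and let the oracle return any vector within $\tau\|x\|$ of $\nabla F_i(x)$. Then the lower bounds of Thms. 1 and 2 hold, in expectation, for all randomized algorithms with unlimited messages and at most $K<\infty$ queries per client per round. For Thm. 1, $K$ may be any finite number.*

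(Proof in App. F.)

### 3.3 Multistage algorithms

For non-quadratic objectives, each stage applies Algorithm 1 to the second-order expansions at the current point and then takes a damped step.

**Theorem 4.** *Let each $F_i$ be twice continuously differentiable, with $(\nabla^2F_i(x))_i$ in a model $\mathcal C$ for every $x$. Let $\nabla^2F$ be $Q$-Lipschitz, with $Q>0$ known. Allow each of the $K<\infty$ local queries to be a gradient or a Hessian–vector product. Then error $\epsilon\le\Delta/2$ is reached in*
$$O\Big(\sqrt{\Gamma_K}\Big(\frac{Q^2\Delta}{\mu^3}+\log\frac\Delta\epsilon\Big)\Big)$$
*rounds. If $\Gamma_K\ge2$ and $\log(\Delta/\epsilon)\ge Q^2\Delta/\mu^3$, this is optimal among span algorithms up to an absolute constant factor.*

(Proof in App. E.)

## 4 Examples

By (5), a tight rate for a symmetric assumption requires only estimates of $\Gamma$ and $\Lambda_K$.

Our third example models label skew. Let
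$$A_i=\mu I+\sum_zw_i(z)H_z\preceq\beta I,$$
where $z$ ranges over finitely many labels, $H_z\succeq0$, $w_i(z)\ge0$ and $\operatorname{avg}w_i(z)=1$. The *$\alpha$-skew model* requires that, for every $z$ and $t>0$, at most a fraction $t^\alpha$ of the clients have $w_i(z)\le t$. This tail is modelled on the Dirichlet$(\alpha)$ partitions used in benchmarks (Yurochkin et al., 2019).

**Corollary 1.** *Let $N\ge2$ and $K<\infty$.*

*(a) For $\|A_i-A\|\le\delta$, where $\delta\le\beta$, we have $\Gamma_K=\Theta(1+\delta/\mu+\kappa/K^2)$.*

*(b) For $A_i\succeq pA$, where $0<p\le1$, we have $\Gamma_K=\Theta(\min\{\kappa,(1+\kappa/K^2)/p\})$.*

*(c) For $\alpha$-skew with $0<\alpha<1$ and $N\ge4\min\{\kappa,K^2\}^\alpha$, we have $\Gamma_K=\Theta(\kappa/\min\{\kappa,K^2\}^\alpha)$, with constants depending on $\alpha$.*

(Proof in App. G.) Part (a) agrees with the known fact that Hessian similarity allows optimal communication and optimal computation together (Kovalev et al., 2022).

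Part (b) shows that relative similarity does not allow this with a fixed $K$. If $1\ll1/p\ll\kappa$, the best round count requires $K$ of order at least $\sqrt\kappa$. The query budget $KR$ then exceeds the centralized one by a factor of order at least $p^{-1/2}$.

Part (c) says that, for large $\kappa$ and enough clients, $K\le\sqrt\kappa$ local steps save a factor $\Theta(K^\alpha)$ in rounds. This concerns gradient access to $F_i$, so it does not cover clients that reweight their data.

## 5 Conclusion

For quadratic objectives under a hereditary assumption, the best one-round preconditioner determines the cost of the whole optimization. For symmetric assumptions, a nearly optimal preconditioner can be chosen without knowing the assumption.

We have not treated gradient noise or partial participation. Our lower bounds also apply to general smooth objectives whose Hessians obey the model, but we prove no matching upper bound without a Lipschitz Hessian.

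## A Technicalities

**Definition 2.** A *$K$-twin of ratio $\gamma$* consists of $\mathbf A,\mathbf A'\in\mathcal C$ and unit vectors $u,v$ such that
$$u^\top A_i^ju=v^\top(A_i')^jv\quad\text{for all $i$ and all integers }0\le j\le K,$$
and $v^\top(A')^{-1}v=\gamma\,u^\top A^{-1}u$.

**Lemma 1 (Duality).** *For finite $K$, the minimum defining $\Gamma_K$ is attained and equals the supremum $\gamma^*$ of the ratios of $K$-twins.*

*Proof.* Suppose (3) holds, and let $P,P'$ be the preconditioners of the two members of a twin. Then
$$v^\top(A')^{-1}v\le v^\top P'v=u^\top Pu\le\gamma\,u^\top A^{-1}u .$$
So $\gamma\ge\gamma^*$.

Conversely, let $m(\mathbf A,u)=(u^\top A_i^ju)_{i\le N,\,1\le j\le K}$. Consider the set of pairs $(m(\mathbf A,u),\,u^\top A^{-1}u)$ with $\mathbf A\in\mathcal C$ and $\|u\|=1$. It is convex, because the vector $(\sqrt t\,u,\sqrt{1-t}\,v)$ in a direct sum realizes a convex combination.

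Let $M\subset\mathbb R^{NK}$ be the set of first components. For $m\in M$, let $h(m)$ and $\ell(m)$ be the supremum and infimum of the second component. Both lie in $[1/\beta,1/\mu]$, $h$ is concave, and $\ell$ is convex. By the definition of $\gamma^*$, we have $h\le\gamma^*\ell$.

If a finite concave function lies below a finite convex function on a convex subset of a finite-dimensional space, then an affine function lies between them. This follows from Fenchel's duality theorem (Rockafellar, 1970, Thm. 31.1).

Let $c_0+\sum c_{ij}m_{ij}$ lie between $h$ and $\gamma^*\ell$, and put $\phi_i(a)=c_0+N\sum_jc_{ij}a^j$. For every $\mathbf A\in\mathcal C$ and unit $u$, with $m=m(\mathbf A,u)$,
$$u^\top A^{-1}u\le h(m)\le u^\top Pu\le\gamma^*\ell(m)\le\gamma^*u^\top A^{-1}u .$$
This is (3) with $\gamma=\gamma^*$. ∎

**Lemma 2 (Chain).** *Suppose $\mathcal C$ has a $K$-twin of ratio $\gamma>1$, where $K\le\infty$. For all $R\ge1$ and $\Delta,\Delta_*>0$, there is an instance with Hessians in $\mathcal C$, satisfying the bounds $\Delta$ and $\Delta_*$, on which every $R$-round span algorithm has error at least $\Psi_\gamma(2R)$.*

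*Proof.* **Construction.** Put $B_i=A_i\oplus A_i'$, $e^-=(u,v)/\sqrt2$ and $e^+=(-u,v)/\sqrt2$. The twin property says that
$$\langle e^+,B_i^je^-\rangle=0\qquad(0\le j\le K).\tag{6}$$

Take the space $X_0\oplus X_1\oplus\dots\oplus X_R$, where $X_0$ carries $\mathbf A$ and each later block carries $(B_i)_i$. For $k\ge1$, let $e_k^\pm$ be the copies of $e^\pm$ in $X_k$. For a parameter $\eta>0$, define in $X_0$
$$e_0^+=u/\eta,\qquad w=\eta\,\frac{A^{-1}u}{u^\top A^{-1}u}.$$
The vectors $n_k=e^+_{k-1}-e^-_k$, $1\le k\le R$, are mutually orthogonal by (6). Let $E$ be their orthogonal complement and $\Pi$ the orthogonal projection onto $E$. On $E$, define
$$F_i(x)=\tfrac12(x_0-w)^\top A_i(x_0-w)+\tfrac12\sum_{k=1}^Rx_k^\top B_ix_k .$$
The Hessian tuple is a restriction of a direct sum, so it lies in $\mathcal C$.

**One link per round.** For $1\le r\le R$, let
$$Y_{r,i,k}=X_0\oplus\dots\oplus X_{r-1}\oplus\operatorname{span}\{B_i^je_r^-:0\le j<k\}.$$
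We claim that, for $k<K$,
$$x\in E\cap Y_{r,i,k}\ \Longrightarrow\ \nabla F_i(x)\in E\cap Y_{r,i,k+1}.\tag{7}$$
Indeed, $\nabla F_i(x)=\Pi y$, where $y=(A_i(x_0-w),B_ix_1,\dots,B_ix_R)\in Y_{r,i,k+1}$. By (6), $y\perp e_r^+$, so $y\perp n_l$ for $l>r$. Projecting therefore subtracts only multiples of $n_1,\dots,n_r$, and these lie in $Y_{r,i,k+1}$.

By induction, the first $k$ gradients of client $i$ in round $r$ lie in $Y_{r,i,k}$. By (6), all gradients from the $R$ rounds are orthogonal to $e_R^+$. Hence so is the output.

**Reduction to scalars.** Let $t_k=\langle e_k^+,x\rangle$ for $0\le k\le R$. Writing $x_k=(y,y')$ for $k\ge1$, the constraints defining $E$ become
$$u^\top y=(t_{k-1}-t_k)/\sqrt2,\qquad v^\top y'=(t_{k-1}+t_k)/\sqrt2 .$$
Also $u^\top(x_0-w)=\eta(t_0-1)$. Given $t$, the blocks can be minimized separately, using
$$\min\{y^\top Ay:u^\top y=c\}=c^2/(u^\top A^{-1}u).$$
Put $\theta=\theta(\gamma)$, $Z=\sqrt\gamma/(v^\top(A')^{-1}v)$ and $s=\eta^2/(Z\,u^\top A^{-1}u)$. The minimum of $2F/Z$ given $t$ is
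$$s(t_0-1)^2+\frac12\sum_{k=1}^R\big[\coth\theta\,(t_{k-1}-t_k)^2+\tanh\theta\,(t_{k-1}+t_k)^2\big].$$
Its second term equals
$$G(t)=\sum_{k=1}^R\frac{\cosh(2\theta)(t_{k-1}^2+t_k^2)-2t_{k-1}t_k}{\sinh(2\theta)} .$$

**The error.** What remains is the classical calculation for a transmission line. Fix $t_0$. A minimizer of $G$ satisfies $t_{k-1}+t_{k+1}=2\cosh(2\theta)t_k$ for $0<k<R$. In both cases below, its value is $t_0(t_0\cosh2\theta-t_1)/\sinh2\theta$. Put $g=\tanh(2R\theta)$.

- If $t_R$ is free, then $t_k\propto\cosh(2(R-k)\theta)$ and the minimum is $g\,t_0^2$.
- If $t_R=0$, then $t_k\propto\sinh(2(R-k)\theta)$ and the minimum is $t_0^2/g$.

Minimizing over $t_0$ gives, in units of $Z/2$,
$$F(0)=s,\qquad F^*=\frac{sg}{s+g},\qquad\min_{t_R=0}F=\frac s{1+sg}.$$
Choose $\eta$ so that $s=g\Delta/\Delta_*$. Then $(F(0)-F^*)/F^*=\Delta/\Delta_*$. Rescale $w$ so that $F(0)-F^*=\Delta$ and $F^*=\Delta_*$. Every $F_i$ is nonnegative, so $F^*-\operatorname{avg}F_i^*\le\Delta_*$. Finally,
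$$\min_{t_R=0}F-F^*=\Delta\,\frac{1-g^2}{1+sg}=\Psi_\gamma(2R).\qquad∎$$

**Lemma 3.** *If $A^{-1}\preceq P\preceq\gamma A^{-1}$ with $\gamma>1$, then Algorithm 1 has error at most $\Delta/\cosh^2((2n+2)\theta(\gamma))$.*

*Proof.* In the inner product $\langle y,z\rangle_A=y^\top Az$, the operator $T$ is self-adjoint with spectrum in $[1,\gamma]$. The error of $x$ is $\frac12\|x-x^*\|_A^2$. Since $Tx^*=Pb$, we have $x^*-f(T)x^*\in\mathcal S_n$ whenever $\deg f\le n+1$ and $f(0)=1$.

Write $\theta=\theta(\gamma)$ and substitute
$$t=1+(\gamma-1)\sin^2\psi=1+\sin^2\psi/\sinh^2\theta.\tag{8}$$
Then $[1,\gamma]$ corresponds to real $\psi$, and $t=0$ corresponds to $\psi=\mathrm i\theta$. Take $f(t)=\cos((2n+2)\psi)/\cosh((2n+2)\theta)$. ∎

## B Proof of Thm. 1

**Lower bound.** Take $\mathbf A\in\mathcal C$ with $\Gamma(\mathbf A)>1$, and let $P=\operatorname{avg}A_i^{-1}$. Choose a unit $y$ with $y^\top Py=\Gamma(\mathbf A)\,y^\top A^{-1}y$. With indices modulo $N$, the model contains both tuples
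$$\Big(\bigoplus_{j=1}^NA_{i+j}\Big)_i\qquad\text{and}\qquad\Big(\bigoplus_{j=1}^NA_j\Big)_i .$$
Let $u=v=(y,\dots,y)/\sqrt N$. In both tuples, every client's $k$-th moment is $\frac1N\sum_jy^\top A_j^ky$. The inverses of the two averages have quadratic forms $y^\top A^{-1}y$ and $y^\top Py$ at this vector.

This is an $\infty$-twin of ratio $\Gamma(\mathbf A)$. Apply Lemma 2 and let $\Gamma(\mathbf A)\to\Gamma$.

**The first stage.** Put $D_i=A_i^{-1}-A^{-1}$. Then $\operatorname{avg}D_iA_iD_i=P-A^{-1}$, so $A^{-1}\preceq P\preceq\Gamma A^{-1}$.

Let $g_i=\nabla F_i(x^*)$. These vectors sum to zero, $x^*-x_i^*=A_i^{-1}g_i$, and
$$\operatorname{avg}g_i^\top A_i^{-1}g_i=2(F^*-\operatorname{avg}F_i^*)\le2\Delta_* .$$
By Cauchy–Schwarz, for every $z$,
$$\langle z,x^*-\bar x\rangle_A=\operatorname{avg}g_i^\top D_iAz\le\sqrt{2\Delta_*}\,\|(T-I)^{1/2}z\|_A.\tag{9}$$
So $\bar x$ has error at most $(\Gamma(\mathbf A)-1)\Delta_*$. Equality is attained by taking $z$ to be a top eigenvector of $T$ and $g_i$ proportional to $A_iD_iAz$. These vectors do sum to zero.

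**The second stage.** Use (8) with $\gamma=\Gamma$, and put $L=2n+1$. The functions
$$f_1(t)=\frac{\cos\psi\,\cos L\psi}{\cosh\theta\,\cosh L\theta},\qquad f_2(t)=\frac{\sinh\theta\,\sin L\psi}{\sin\psi\,\sinh L\theta}$$
are polynomials in $t$ of degrees $n+1$ and $n$, and both equal $1$ at $t=0$. On $[1,\Gamma]$,
$$\cosh^2(L\theta)f_1(t)^2+\sinh^2(L\theta)(t-1)f_2(t)^2\le1.\tag{10}$$
For $c\in[0,1]$, let $e=cf_1(T)x^*+(1-c)f_2(T)(x^*-\bar x)$. Then $x^*-e\in\mathcal S_n$. For $\|z\|_A=1$, (9) gives
$$\langle z,e\rangle_A\le c\sqrt{2\Delta}\,\|f_1(T)z\|_A+(1-c)\sqrt{2\Delta_*}\,\|(T-I)^{1/2}f_2(T)z\|_A .$$
By Cauchy–Schwarz and (10),
$$\tfrac12\|e\|_A^2\le\frac{c^2\Delta}{\cosh^2L\theta}+\frac{(1-c)^2\Delta_*}{\sinh^2L\theta}.$$
The minimum over $c$ is $\Psi_\Gamma(L)$. Take $n=R$. ∎

## C Proof of Thm. 2

By Lemma 1, there are $K$-twins whose ratios tend to $\Gamma_K$. Apply Lemma 2 to them and let $\Delta_*\to\infty$. This gives (4). For the upper bound, apply Lemma 3 with $\gamma=\Gamma_K$ and $n=R-1$. ∎

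## D Proof of Thm. 3

Put $\lambda=\beta/K^2$. The functional $\|\cdot\|$ is monotone and sublinear. Identical clients give $\|f\|\ge af(a)$ for all $a\in[\mu,\beta]$. Also $\Lambda_K\le\kappa$, because $I\preceq\beta A^{-1}$.

**Mixing.** Let $t\in(0,1]$ and $c\in[\mu,\beta]$. The tuple $(tA_i+(1-t)cI)_i$ is a restriction of $(A_i\oplus cI)_i$, and its average is at least $tA$. Therefore
$$\|a\mapsto f(ta+(1-t)c)\|\le\|f\|/t.\tag{11}$$

**One polynomial suffices.** Averaging (3) over cyclic shifts of the clients replaces every $\phi_i$ by $\phi=\operatorname{avg}\phi_i$. Identical clients then force $\phi(a)\ge1/a$ on $[\mu,\beta]$. Conversely, this inequality implies $P\succeq\operatorname{avg}A_i^{-1}\succeq A^{-1}$. So
$$\Gamma_K=\min\{\|\phi\|:\deg\phi\le K,\ \phi\ge1/a\text{ on }[\mu,\beta]\}\ge\Gamma .$$

**The bound $\Lambda_K\le16\Gamma_K$.** This is immediate if $\kappa<2$, so let $\kappa\ge2$. Take an optimal $\phi$, and let $m=\phi(a_0)\ge1/\mu$ be its maximum on $[\mu,\beta]$.

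If $a_0>(\mu+7\beta)/8$, then $\|\phi\|\ge a_0m\ge7\kappa/8$, which suffices.

Otherwise $a_0=(\mu+7c)/8$ for some $c\in[\mu,\beta]$. Markov's inequality for polynomials gives $|\phi'|\le2K^2m/(\beta-\mu)\le4m/\lambda$ on $[\mu,\beta]$. Hence
$$\phi\big((a+7c)/8\big)\ge\tfrac m2\,\mathbf 1[a\le\mu+\lambda].$$
By (11), $\frac m2\mu\Lambda_K\le8\|\phi\|$, and the bound follows.

**The upper bound in (5).** Let $q=\lfloor K/2\rfloor+1$ and $a=\beta\sin^2\omega$. The Jackson kernel
$$r(a)=\Big(\frac{\sin q\omega}{q\sin\omega}\Big)^4=\prod_{j=1}^{q-1}\Big(1-\frac a{\beta\sin^2(j\pi/q)}\Big)^2$$
has degree at most $K$. On $[\mu,\beta]$,
$$0\le r(a)\le\min\Big\{1,\Big(\frac{4\lambda}{a-\mu}\Big)^2\Big\}=\int_1^\infty2s^{-3}\,\mathbf 1[a\le\mu+4s\lambda]\,ds .$$
By (11) with $c=\mu$ and $t=1/(4s)$, the indicator has norm at most $4s\mu\Lambda_K$. So $\|r\|\le8\mu\Lambda_K$. Define
$$\phi^{\mathrm J}(a)=\frac{1-r(a)}a+\frac{r(a)}\mu .$$
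This polynomial has degree at most $K$ and lies between $1/a$ and $1/a+r/\mu$. Therefore
$$\Gamma_K\le\|\phi^{\mathrm J}\|\le\Gamma+8\Lambda_K\le129\,\Gamma_K .$$
Since $1-a\phi^{\mathrm J}(a)=r(a)(1-a/\mu)$, it is implemented by a fixed schedule of positive local stepsizes.

**Choice of $\phi$.** Let $\gamma_0$ be the value of $\Gamma_K$ for the model of identical Hessians, and let $\phi^0$ attain it. Then $1\le a\phi^0(a)\le\gamma_0$. We have $1<\gamma_0\le\Gamma_K$, since $1/a$ is not a polynomial and that model is contained in $\mathcal C$. Moreover $\|\phi^0\|\le\gamma_0\Gamma\le\gamma_0\Gamma_K$.

Choose $\phi=\phi^0$ if $\gamma_0\le2$, and $\phi=\phi^{\mathrm J}$ otherwise. This choice depends only on $K,\mu,\beta$. Write $\theta=\theta(\Gamma_K)$ and $\theta'=\theta(\|\phi\|)$.

- If $\Gamma_K\ge2$, then $\|\phi\|\le129\Gamma_K$, so $\theta\le1.25\sqrt{129}\,\theta'\le15\theta'$.
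- If $\Gamma_K<2$, then $\phi=\phi^0$ and $\|\phi\|\le\Gamma_K^2$. Thus $\tanh\theta'\ge\tanh^2\theta$, which gives $e^{2\theta'}\ge\cosh2\theta\ge e^{2\theta}/2$. As $\theta>0.88$, we get $\theta'\ge\theta/2$.

Lemma 3 with $n=15R-1$ completes the proof. ∎

## E Proof of Thm. 4

At the current point $x$, let $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $\nu=\|g\|_{H^{-1}}$. With $M=Q/\mu^{3/2}$,
$$\big|F(x+y)-F(x)-g^\top y-\tfrac12\|y\|_H^2\big|\le\tfrac M6\|y\|_H^3.\tag{12}$$
Run Algorithm 1 on the second-order expansions of the $F_i$ at $x$, with optimal polynomials and $n=\lceil\sqrt{\Gamma_K}\rceil$. Its output $z$ minimizes the expansion of $F$ on a subspace, so $-g^\top z=\ell^2$, where $\ell=\|z\|_H\le\nu$. Lemma 3 gives $\nu^2-\ell^2\le\nu^2/\cosh^22$, so $\ell\ge\nu/2$.

Move to $x+\eta z$ with $\eta=\min\{1,1/(M\ell)\}$. By (12), $F$ decreases by at least $\eta\ell^2/3=\frac13\min\{\ell^2,\ell/M\}$. There are two cases.

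- If $M\nu>1/3$, the decrease is at least $1/(108M^2)$.
- If $M\nu\le1/3$, then (12) gives $F(x+y)-F(x)\ge-\nu\|y\|_H+\|y\|_H^2/3$ on the ball $\|y\|_H\le1/M$. This bound is nonnegative on the boundary, so by convexity the current error is at most $3\nu^2/4$. The decrease is at least $\nu^2/12$, hence at least one ninth of the error.

So $108M^2\Delta+9\log(\Delta/\epsilon)+1$ stages suffice, each of $O(\sqrt{\Gamma_K})$ rounds.

Quadratics belong to the class, and on them a Hessian–vector product is $\nabla F_i(y)-\nabla F_i(0)$. Thus (7) covers these queries too, and the lower bound of Thm. 2 applies. ∎

## F Proof of Proposition 1

It suffices to extend Lemma 2. Take its instance on $E$, and let $D=\dim E$. Let $(a_i)_i$ be a one-dimensional member of $\mathcal C$, which exists by restriction. For a uniformly random linear isometry $J:E\to\mathbb R^d$, set
$$F_i^J(x)=F_i(J^\top x)+\tfrac{a_i}2\|x-JJ^\top x\|^2 .$$
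This instance has Hessians in $\mathcal C$ and satisfies the same bounds $\Delta,\Delta_*$. Its gradient is $a_ix+J(\nabla F_i(y)-a_iy)$, with $y=J^\top x$.

Define an *ideal* oracle as follows. At query $k+1$ of client $i$ in round $r$, it uses the same formula with $y$ replaced by its projection onto $W=E\cap Y_{r,i,k}$. By (7), the answer depends on $J$ only through its restriction to $E\cap Y_{r,i,k+1}$.

By induction, each query $x$ of the ideal run is a function of the algorithm's random seed and $J|_W$. The same holds for the output, with $W=E\cap(e_R^+)^\perp$.

Given the seed and $J|_W$, the rest of $J$ is a uniformly random isometry into $(JW)^\perp$. So the component of $J^\top x$ orthogonal to $W$ has conditional expected squared norm at most $\|x\|^2D/(d-D)$. Apply Markov's inequality and a union bound over the at most $NKR+1$ points. With probability $1-o(1)$ as $d\to\infty$, each such component has norm at most $d^{-1/4}\|x\|$.

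On this event, and for large $d$, every ideal answer is within $\beta d^{-1/4}\|x\|\le\tau\|x\|$ of the true gradient. Let the actual oracle give the ideal answer when it is within tolerance, and the exact gradient otherwise. The two runs then agree on the event.

Consider the output $\hat x$ on this event. Either its error exceeds $\Delta\ge\Psi_\gamma(2R)$, or strong convexity gives $\|\hat x\|\le2\sqrt{2\Delta/\mu}$. In the second case $\langle e_R^+,J^\top\hat x\rangle=o(1)$, so
$$F^J(\hat x)\ge F(J^\top\hat x)\ge F^*+\Psi_\gamma(2R)-o(1).$$
Errors are nonnegative, so some fixed $J$ gives expected error at least $\Psi_\gamma(2R)-o(1)$. ∎

## G Proof of Corollary 1

All three classes are symmetric models. For $\alpha$-skew, a direct sum takes the disjoint union of the labels, a restriction replaces $H_z$ by $U^\top H_zU$, and identical clients use one label with $w_i=1$.

Put $\rho=\min\{\beta,\mu+\beta/K^2\}$ and $m=\min\{\kappa,K^2\}$. Then $\rho/\mu=\Theta(1+\kappa/K^2)$ and $\beta/\rho=\Theta(m)$. Both $1/a$ and $\mu^{-1}\mathbf 1[a\le\rho]$ are at most $2\rho/(\mu(a+\rho))$. So (5) gives
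$$\Gamma_K\le18\,\frac\rho\mu\,\Big\|\frac1{a+\rho}\Big\|.\tag{13}$$
Suppose a one-dimensional member $(a_i)_i$ has mean $\bar a$, and a fraction $\chi$ of its entries are at most $\max\{2\mu,\rho\}$. Then the lower bound in (5) gives
$$\Gamma_K\ge\chi\bar a/(16\mu).\tag{14}$$

**(a)** Use $A\preceq(1+\delta/\rho)(A_i+\rho I)$ in (13). In (14), first take every $a_i=\rho$. Then take $\lfloor N/2\rfloor$ entries equal to $\mu$ and the rest equal to $\min\{\beta,\mu+\delta\}$.

**(b)** Use $A\preceq\min\{1/p,\beta/\rho\}(A_i+\rho I)$ in (13). In (14), take $\lfloor N/2\rfloor$ entries equal to $\rho$ and the rest equal to $\min\{\beta,\rho/p\}$.

**(c)** If $G_z\succeq0$, $\sum_zG_z=A$ and $c_z>0$, then
$$\Big(\sum_zc_zG_z\Big)^{-1}\preceq A^{-1}\Big(\sum_zG_z/c_z\Big)A^{-1}.$$
This is the Schur complement inequality for the positive semidefinite matrix $\sum_z\begin{pmatrix}c_zG_z&G_z\\G_z&G_z/c_z\end{pmatrix}$.

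With $s=\rho/\beta\le1$, we have $A_i+\rho I\succeq\mu I+\sum_z(w_i(z)+s)H_z$. Apply the inequality to the terms $\mu I$ and $H_z$, and average over $i$. For each label,
$$\operatorname{avg}\frac1{w_i(z)+s}\le\int_0^\infty\frac{t^\alpha}{(t+s)^2}\,dt=O_\alpha(s^{\alpha-1}).$$
Thus $\|1/(a+\rho)\|=O_\alpha(s^{\alpha-1})$, and (13) gives $\Gamma_K=O_\alpha(\kappa/m^\alpha)$.

For the lower bound, use one label in one dimension, with $H=(\beta-\mu)/2$. Let $t_0=1/(2m)$. Give weight $t_0$ to $\lfloor Nt_0^\alpha/2\rfloor\ge1$ clients. Give the others the common weight that makes the mean $1$, which lies in $[1,2]$.

This tuple belongs to the model. It has $\bar a\ge\beta/2$, and its small entries are at most $\max\{2\mu,\rho\}$, so $\chi\ge t_0^\alpha/4$. By (14), $\Gamma_K=\Omega(\kappa/m^\alpha)$. ∎
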